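# The query cost of targeted sampling from massive scale-free block model graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A crawler starts from one member of a small community in a massive network and tries to collect $k$ members. Each query returns the complete neighbor list of one node, with the degrees of those neighbors. We determine the number of queries required, up to constant factors, in an undirected degree-corrected block model of configuration type with known parameters. The model has bounded average degree, power-law exponent $2<\beta<3$, polynomially many blocks of expected size $n$, and a fraction $\lambda$ of its edges inside blocks. For $k\to\infty$ and any fixed precision between $\lambda$ and one, the cost is of order
$$(\log n)^{\kappa}+n\,(k/n)^{1/(\beta-2)},\qquad \kappa=\frac{\log\lambda}{\log(\beta-2)}.$$
This holds for every $\lambda\in(0,1)$, as long as $k/n$ stays bounded below an explicit constant $\zeta>0$. Our crawler succeeds with probability arbitrarily close to $\zeta$ and otherwise, with high probability, abstains. No method finds more than a fraction $\zeta+o(1)$ of the community with $o(n)$ errors, even from the whole graph. If the neighbors' degrees are hidden, every crawler needs polynomially many queries.

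## 1 Introduction

A researcher who studies one community in a social network rarely holds the network. She has a known member, called the seed, and an interface that returns the connections of one account at a time. Queries to the interface are rationed, so she needs to know how many it takes to collect a sample that consists of members.

Chen, Zhang and Rohe (2020) call this problem targeted sampling. They crawl with the personalized PageRank (PPR) algorithm of Andersen, Chung and Lang (2006) and correct its preference for popular accounts using the follower counts that Twitter reports. Their theory concerns the degree-corrected stochastic block model (DC-SBM) with comparable degrees that grow at least logarithmically. They point out that scale-free networks have finite expected degrees, and they ask for a variant of the method that finds the local cluster there.

Existing guarantees do not cover this setting. Kloumann, Ugander and Kleinberg (2017) analyze dense block models. Ha, Fountoulakis and Mahoney (2021) need inner degrees of order $\sqrt{n\log n}$ for a target of size $n$. For sparser graphs, Avrachenkov, Kadavankandy and Litvak (2018) and Banerjee, Deka and Olvera-Cravioto (2023) use many seeds. A recent test for expanders with sparse boundaries decides whether two nodes share a cluster in time about $\sqrt n$ (arXiv:2612.37239). Hajek and Sankagiri (2019) and Wang and Wang (2026) study communities in scale-free graphs, but observe the whole graph.

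This paper finds the optimal number of queries in a scale-free block model with exponent between two and three. The crawler that attains it uses degrees to move toward popular nodes. It identifies the hubs of the target first, and then finds ordinary members through them.

### 1.1 An illustrative example

Take the exponent $\beta=2.5$, and suppose that 60% of the edges lie inside blocks. A node of degree $w$ typically has a neighbor of degree about $w^2$. A crawler that sees degrees can therefore reach a hub in about $\log_2\log n$ steps.

Each step stays in the current block with probability $0.6$, so about one climb in $(\log n)^{0.74}$ ends at a hub of the target. The others end at hubs of unrelated blocks. The crawler recognizes success when two climbs that left the seed through different neighbors end at adjacent hubs.

Here the optimal cost is of order $(\log n)^{\kappa}+k^2/n$ with $\kappa\approx0.74$. Thus $o(\log n)$ queries can produce $\sqrt n$ members with no false positives. Without the neighbors' degrees, the same task takes at least $n^{1/6-o(1)}$ queries.

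### 1.2 Main contributions

All results concern the model and queries of Section 2. The blocks have equal expected size, and the parameters are known.

**(a)** We construct a crawler and prove a matching lower bound for all adaptive crawlers (Theorems 1 and 2).

> *The optimal cost is a polylogarithmic charge for locating the target, plus a charge that grows as a power of the sample size.*

No lower bound on the signal $\lambda$ is required. In contrast, weak communities are undetectable in two-block models with light-tailed degrees (Gulikers, Lelarge and Massoulié, 2018).

**(b)** We identify the largest fraction $\zeta$ of the target that can be found with $o(n)$ errors (Proposition 1). With $O(n)$ queries, and with probability close to $\zeta$, the crawler comes arbitrarily close to that fraction.

**(c)** We show that hiding the neighbors' degrees raises the cost of locating the target from polylogarithmic to at least polynomial (Theorem 3).

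Several ingredients are classical. Doubly exponential layers of degrees come from work on distances in power-law graphs (Chung and Lu, 2002; Reittu and Norros, 2004) and on infinite-mean branching (Davies, 1978). Search directed toward high degrees appears in Adamic et al. (2001) and Borgs et al. (2012). Our descent from the hubs follows the bootstrap percolation analysis of Amini and Fountoulakis (2014). The new steps are the allocation of queries along the climb, the identification of the seed's block, and the lower bounds.

Section 2 sets up the problem. Section 3 describes the population version of the graph and derives the crawler from it. Section 4 states the guarantees, which are proved in Appendix A.

## 2 Preliminaries

### 2.1 The scale-free block model

Fix $\beta\in(2,3)$, $\lambda\in(0,1)$ and $\nu>0$. Let $d$ be a positive random integer with $\mathbb P(d=j)\asymp j^{-\beta}$ as $j\to\infty$. Set
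$$\mu=\mathbb E d,\qquad \gamma=\beta-2,\qquad \kappa=\frac{\log\lambda}{\log\gamma},\qquad K=\lceil n^\nu\rceil,\qquad N=Kn .$$
Limits are taken as $n\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 1 (Scale-free DC-SBM).** Each of $N$ nodes independently receives a uniformly random block in $\{1,\dots,K\}$ and an independent degree $d_v$ distributed as $d$. Node $v$ has $d_v$ stubs, each independently marked *inner* with probability $\lambda$ and *outer* otherwise. The block, degree and marks form the *type* of the node.

The inner stubs of each block form a *pool*, and all outer stubs form one further pool. Each pool is paired into edges by an independent uniform matching. One stub is left over if the pool has odd size.

This is a configuration form of the DC-SBM of Karrer and Newman (2011). It is close to the ABCD benchmark of Kamiński, Prałat and Théberge (2021).

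The seed $v_0$ is a fixed node. The *target* $\mathcal C$ is its block, and the nodes of $\mathcal C$ are *members*. The largest hubs of the graph typically lie outside the target and are polynomially larger than its own hubs.

### 2.2 Crawlers

A crawler initially sees $v_0$ and its degree. A *query* at a seen node returns all of its neighbors and their degrees. Blocks and marks are hidden. The crawler may be randomized and adaptive, knows the parameters, and has unlimited computation.

The crawler either abstains or returns a *sample* of $k$ seen nodes. Its *precision* is the fraction of members in the sample, and is zero if it abstains.

Our crawler ignores loops and edge multiplicities in the lists. Our lower bounds hold even if these are reported.

## 3 Population Analysis of Crawling

### 3.1 The population tree

Let $d^*$ have the size-biased law $\mathbb P(d^*=j)=j\,\mathbb P(d=j)/\mu$. In the *population tree*, the root has degree distributed as $d$ and the other nodes have independent degrees distributed as $d^*$. Each edge is independently inner with probability $\lambda$. The root has a uniform block. A child inherits its parent's block across an inner edge and receives an independent uniform block across an outer edge.

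**Lemma 1 (Tree approximation).** *Fix $\delta>0$ and let $T\le n^{\gamma/(1+\gamma)-\delta}$. Consider an adaptive rule that starts at the seed and exposes the partners of at most $T$ stubs, each belonging to a node already reached. Record the explored graph with its types, and the list of types of all other nodes. This record is within total variation distance $o(1)$ of the one obtained by running the rule on the population tree and giving the other nodes independent types.*

The *inner tree* is the root's component in the inner edges. Its offspring mean below the root is infinite. Each branch therefore survives with a probability $\rho>0$, which is the largest solution of $1-\rho=\mathbb E(1-\lambda\rho)^{d^*-1}$. Define
$$\zeta=\mathbb P\{\operatorname{Bin}(d,\lambda\rho)\ge2\},$$
the probability that the root has at least two infinite inner branches. It is always positive, and for fixed $\lambda$ it approaches one as the minimum degree grows.

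### 3.2 Climbing to the hubs

Define the *window* $W(w)=\{v:w\le d_v<2w\}$, and write $\mathcal C(w)=\mathcal C\cap W(w)$. Put
$$a=\min(\nu,1-\gamma)/10,\qquad w_*=n^{1/2+a},\qquad h=\lceil 2+6/\nu\rceil .$$
The algorithms also use large constants $L_1,L_2,L,J$, chosen in that order in Appendix A.4.

A node of degree $w$ has about $w(w')^{-\gamma}$ neighbors in $W(w')$. Accordingly, a *ladder* is a sequence $L\le w_0<\dots<w_D\le w_*$ with
$$w_t=w_{t+1}^{\gamma}\log^4w_{t+1}. \tag{1}$$
The *main ladder* is the longest one with $w_D=w_*$. Its bottom rung lies in $[L,L^{1/\gamma}]$. Algorithms 1 and 2 use this ladder and the bounded quantities
$$r=\lceil(\log w_0)^{3/2}\rceil,\qquad \Delta=w_0^{2/\gamma}.$$
A path is *light* if all of its nodes have degree at most $\Delta$.

Running $\lambda^{-D}$ separate climbs would waste a factor $D$, so we let climbs share their early steps. Let $M_t$ be the smallest power of two that is at least $\lambda^{-t-\min(t,D-t)/2}$. This sequence is nondecreasing and $M_0=1$.

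**Algorithm 1 (Branching climb).** *Input: a node in $W(w_0)$.*

1. Place one particle on the node.
2. For $t=0,\dots,D-1$, query the node under each particle. Replace the particle by $M_{t+1}/M_t$ particles on independent, uniformly chosen neighbors in $W(w_{t+1})$. Delete it if there is no such neighbor.
3. Return the nodes that hold particles.

### 3.3 Voting for members

For a set $S$ of seen nodes, the operation $\operatorname{Vote}(S,w)$ queries $S$ and returns the nodes of $W(w)$ with at least $h$ distinct neighbors in $S$.

The window excludes outside hubs, which collect votes through popularity alone. The threshold $h$ excludes nodes that receive a stray vote. These two tests play the roles that degree adjustment and regularization play in Chen, Zhang and Rohe (2020).

**Algorithm 2 (Locating the target).**

1. Abstain if $d_{v_0}\ge w_0$. Otherwise query $v_0$.
2. For each neighbor $x$ of $v_0$, query all nodes joined to $x$ by a light path of length less than $r$ that avoids $v_0$. Run Algorithm 1 independently $J$ times from each of these nodes that lies in $W(w_0)$. Query the returned nodes, and call their set $U_x$.
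3. Find distinct adjacent nodes $u\in U_x$ and $u'\in U_{x'}$ with $x\ne x'$.
4. From $u$, $u'$ and their common neighbors in $W(w_*)$, draw a uniform subset $S$ of size $2h$. Return $\operatorname{Vote}(S,w_*)$.

The intended output is $\mathcal C(w_*)$. To *transfer* a set $Y$ from window $w$ to window $w'$, draw a uniform subset $S\subset Y$ of size $\max\{2h,\lceil n\log^2n/(ww')\rceil\}$ and replace $Y$ by $\operatorname{Vote}(S,w')$.

**Algorithm 3 (Targeted sampling).** *Input: a sample size $k$.*

1. Set $m=\max\{(\log n)^\kappa,L_2n(k/n)^{1/\gamma}\}$ and $w=(n/m)^{1/(1+\gamma)}$. Call $k$ *small* if $w\ge L$. Otherwise reset $w$ to the bottom of the main ladder.
2. Let $Y$ be the output of Algorithm 2.
3. Move $Y$ to the window $w$.
   - If $w>w_*$, choose $w_*=y_0<\dots<y_j=w$ with $y_{i+1}\le n^ay_i$ and $j\le1/a$. For each $i<j$, transfer from $y_i$ to $n^{1+a}/y_i$, and from there to $y_{i+1}$.
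   - If $w\le w_*$, take the longest ladder with bottom $w$. Transfer from $w_*$ to its top. Then descend, replacing $Y$ by $\operatorname{Vote}(Y,w_t)$ at each lower rung.
4. If $k$ is small, set $Z=\operatorname{Vote}(Y,L_1w^\gamma)$. Otherwise let $Z$ consist of all nodes on light paths of length at most $2r$ between distinct nodes of $Y$.
5. Return any $k$ nodes of $Z$.

The crawler abstains if a step cannot be carried out or if its query budget runs out.

## 4 Targeted Sampling in Random Graphs

The results below hold under Definition 1. Constants may depend on the model parameters and on $\delta$, but not on $n$ or $k$. Define
$$Q(k)=(\log n)^\kappa+n(k/n)^{1/\gamma}.$$

**Theorem 1 (Cost of the crawler).** *Fix $\delta\in(0,\zeta)$. There are constants $A_\delta,c_\delta>0$ such that, for $1\le k\le(\zeta-\delta)n$, Algorithm 3 with suitable constants and a budget of $A_\delta Q(k)$ queries has the following properties.*

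*(a) It returns a sample with probability at least $\zeta-\delta-o(1)$.*

*(b) With high probability, it either abstains or has precision $1-o(1)$. If $k\le c_\delta n$, then with high probability it either abstains or returns only members.*

**Theorem 2 (Optimality).** *Fix $\delta\in(0,1-\lambda)$, and let $k\to\infty$ with $k\le n$. There is $c_\delta>0$ such that the following hold for large $n$.*

*(a) Every crawler with at most $c_\delta(\log n)^\kappa$ queries has expected precision at most $\delta$.*

*(b) Every crawler with at most $c_\delta Q(k)$ queries reaches precision $\lambda+\delta$ with probability at most $\delta$.*

The next result shows which features of the interface make a polylogarithmic cost possible.

**Theorem 3 (Degrees and long lists are necessary).** *Fix $\delta>0$ and let $k\to\infty$. The expected precision of a crawler tends to zero in each of the following cases.*

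*(a) Queries do not report the neighbors' degrees, and the crawler makes at most $n^{\gamma^2/(1+\gamma)-\delta}$ queries.*

*(b) The queried nodes have total degree at most $n^{\gamma/(1+\gamma)-\delta}$.*

Finally, the range of $k$ in Theorem 1 is essentially the full feasible range.

**Proposition 1 (Identifiable fraction).** *Any set $\widehat{\mathcal C}$ computed from the seed, the degrees and the entire graph satisfies*
$$\mathbb E|\widehat{\mathcal C}\cap\mathcal C|\le(\zeta+o(1))\,n+\Big(\frac{\lambda}{1-\lambda}+o(1)\Big)\,\mathbb E|\widehat{\mathcal C}\setminus\mathcal C| .$$

Three remarks help to interpret these results.

(i) The order of the cost does not depend on $\nu$, which controls the size of the surrounding graph. It is also the same for all growing $k$ up to $n^{3-\beta}$.

(ii) The signal $\lambda$ changes the exponent of the logarithm, but changes the second term only by a constant factor. Even a target that sends 99% of its edges outside can be located with polylogarithmically many queries.

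(iii) Theorem 3(a) applies to snowball sampling and to simulated personalized random walks, however their results are later ranked.

## 5 Discussion

In this model a finite average degree does not prevent targeted sampling. Heavy tails make the problem inexpensive, provided the crawler can see degrees and uses them to climb.

Our cost counts whole neighbor lists. With high probability, the lists opened by Algorithm 3 contain $O(n)$ entries in total, and Theorem 3(b) shows that polynomially many entries are unavoidable. We have not determined the optimal cost when lists are returned in pages.

The results are asymptotic and the constants are large. We make no claim about performance at realistic sizes. Directed edges, unequal blocks, unknown parameters and preferential attachment dynamics are not covered. We also have not shown that the exponent in Theorem 3(a) is attained.

## Appendix A: Technical Proofs

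The letters $c$ and $A$ denote positive constants that may change from line to line. Write $\operatorname{vol}(S)=\sum_{v\in S}d_v$.

### A.1 Basic estimates

Let $\psi(w)=\mathbb E[d\,\mathbf 1\{w\le d<2w\}]$. For large $w$,
$$\mathbb P(w\le d<2w)\asymp w^{-1-\gamma},\qquad \psi(w)\asymp\mathbb E[d\,\mathbf 1\{d\ge w\}]\asymp w^{-\gamma},\qquad \mathbb E\min(d,w)^2\asymp w^{1-\gamma}. \tag{2}$$
For independent copies of $d^*$, Markov's inequality applied to $\sum_i\min(d_i^*,y)$ gives
$$\mathbb P(d_1^*+\dots+d_j^*>y)\le Ajy^{-\gamma}. \tag{3}$$

An inner pool has mean size $\lambda\mu n$, and the outer pool has mean size $(1-\lambda)\mu N$. Split the degrees at $n^{1/(1+\gamma)}$, or at $N^{1/(1+\gamma)}$ for the outer pool. Bound the lower part by its variance and the upper part by its mean. By (2), every pool $P$ satisfies
$$\mathbb E\big|\,|P|/\mathbb E|P|-1\big|\le An^{-\gamma/(1+\gamma)}. \tag{4}$$

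Given the types, the matchings can be exposed one stub at a time in any adaptive order, and the unexposed part remains uniform. If all pools have at least half their mean size, then $O(\log n)$ prescribed edges with prescribed marks are all present with probability at most
$$\prod_{uv\text{ inner}}\frac{Ad_ud_v}{n}\prod_{uv\text{ outer}}\frac{Ad_ud_v}{N}. \tag{5}$$

### A.2 Proof of Lemma 1

We may take the rule to be deterministic. Let $p$ be the law of a type, and let $b_P=\mathbb E|P|/N$. In the population tree, a stub in pool $P$ leads to a given type, through a given stub of that type in $P$, with probability $p(\text{type})/b_P$.

Fix a record in which the explored graph is a tree with $f\le T$ edges, lying in pools $P_1,\dots,P_f$. In the graph, the new nodes can be named in $(N-1)\cdots(N-f)$ ways. The $j$th pairing has conditional probability at least $1/|P_j|$. The ratio of the record's probability in the graph to its probability in the tree model is therefore at least
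$$\prod_{j=1}^f\frac{(N-j)b_{P_j}}{|P_j|}\ \ge\ 1-\frac{T^2}{N}-\sum_{j=1}^f\Big(\frac{|P_j|}{Nb_{P_j}}-1\Big)_+ .$$

In the tree model, the unexplored types are independent of the tree. By (4), their contribution to the sum has expectation at most $ATn^{-\gamma/(1+\gamma)}=o(1)$. By (3), the explored nodes have total degree at most $T^{1/\gamma}\log n$ w.h.p. They contribute at most $AT^{1+1/\gamma}(\log n)/n=o(1)$.

The ratio is thus at least $1-o(1)$ w.h.p. under the tree model, which proves the lemma. ∎

### A.3 Lemmas for the crawler

Algorithm 3 uses a deterministic list of $O(\log\log n)$ windows. Only $O(1)$ of them lie above $w_*$, and these satisfy $nw^{-1-\gamma}\ge(\log n)^\kappa$. The choice of $a$ gives $w_*^{1+\gamma}\le n^{1-3a}$.

Let $\mathcal E$ be the event that the types satisfy the following conditions.

- Every block has at most $2n$ nodes, and every pool has at least half its mean size.
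- The sizes of $\mathcal C$, its inner pool and the outer pool are within a factor $1\pm n^{-c}$ of their means.
- For each listed $w\le w_*$, every block has $\asymp nw^{-1-\gamma}$ nodes in $W(w)$. Moreover, $\mathcal C(w)$ has $(1\pm n^{-c})\lambda n\psi(w)$ inner stubs and $W(w)$ has $(1\pm n^{-c})(1-\lambda)N\psi(w)$ outer stubs.
- For each listed $w>w_*$, we have $|\mathcal C(w)|\asymp nw^{-1-\gamma}$.
- Every member of degree at least $\log^2n$ has at least $\lambda d_v/2$ inner stubs.

Chernoff bounds and (4) give $\mathbb P(\mathcal E)\to1$. For the lower bounds on pool sizes, first truncate the degrees at a large constant.

Given a ladder, put $\varepsilon_t=(\log w_{t+1})^{-1/2}$. For $t<D$, call $v\in\mathcal C(w_t)$ *regular* if it has at least $h$ neighbors in $\mathcal C(w_{t+1})$, and these form at least a fraction $\lambda(1-\varepsilon_t)$ of its neighbors in $W(w_{t+1})$.

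Every node of $\mathcal C(w_D)$ is *good*. A node of $\mathcal C(w_t)$ is *good* if it is regular and all of its neighbors in $\mathcal C(w_{t+1})$ are good. Otherwise it is *bad*.

**Lemma 2 (Bad nodes are rare).** *If $L$ is large, the number $B$ of bad nodes at the bottom of any ladder used by the algorithm satisfies $\mathbb E[B\mathbf 1_{\mathcal E}]\le n\exp(-c\log^3w_0)$, where $c$ does not depend on $L$.*

*Proof.* Let $v\in\mathcal C(w_t)$. Write $w'=w_{t+1}$, $\varepsilon=\varepsilon_t$ and $s=d_v\psi(w')/\mu$. By (1), $s\asymp\log^4w'$.

Except with probability $Ae^{-c\varepsilon^2d_v}$, the inner and outer degrees of $v$ are within a factor $1\pm\varepsilon/10$ of $\lambda d_v$ and $(1-\lambda)d_v$. Condition on types for which this and $\mathcal E$ hold.

Expose the inner stubs of $v$. Each exposure creates a loop with probability at most $Ad_v/n\le n^{-c}$. Hence there are at least $(1-\varepsilon/5)\lambda d_v$ exposures, except with probability $e^{-c\varepsilon d_v}$.

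Until $2s$ distinct nodes of $\mathcal C(w')$ have been hit, the hit nodes own at most $4sw'\le n^{1-c}\psi(w')$ stubs. Each exposure therefore hits a new node of $\mathcal C(w')$ with probability at least $(1-n^{-c})\psi(w')/\mu$. Each outer exposure hits $W(w')$ with probability at most $(1+n^{-c})\psi(w')/\mu$.

By Chernoff bounds, except with probability $Ae^{-c\varepsilon^2s}$, the node $v$ has at least $(1-\varepsilon/2)\lambda s$ member neighbors in $W(w')$ and at most $(1+\varepsilon/2)(1-\lambda)s$ other neighbors there. It is then regular. The number $I_t$ of irregular nodes on rung $t$ thus satisfies
$$\mathbb E[I_t\mathbf 1_{\mathcal E}]\le An\exp(-c\log^3w_{t+1}).$$

Every bad node has an ascending path to an irregular node, so $B\le\sum_tI_t\prod_{i=1}^t2w_i$. For large $L$, (1) gives $\log w_i\le\frac{1+\gamma}{2}\log w_{i+1}$. The product is then at most $w_t^A$, and summing over $t$ proves the lemma. ∎

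Now use the main ladder. A member $v$ is *anchored* if $d_v<w_0$ and there are two light inner paths of length at most $r$, disjoint apart from $v$, from $v$ to good nodes of $\mathcal C(w_0)$.

**Lemma 3 (Anchored members).** *Fix $\delta>0$. If $L$ is large, then with probability at least $1-\delta-o(1)$ there are at least $(\zeta-\delta)n$ anchored members. The seed is anchored with probability at least $\zeta-2\delta-o(1)$.*

*Proof.* First drop the requirement that the endpoints be good. Explore one branch of the inner tree in breadth-first order. Its degrees are independent copies of $d^*$.

Among $\lceil w_0\rceil$ such copies, the probability that none lies in $[w_0,2w_0)$ is at most $\exp(-cw_0^{1-\gamma})$. The probability that one exceeds $\Delta$ is at most $A/w_0$. A surviving supercritical branching process almost surely grows at least exponentially. So the probability that the branch survives but has fewer than $w_0$ nodes within distance $r$ of the root tends to zero as $w_0\to\infty$. For large $L$, the root therefore has the weakened property with probability at least $\zeta-\delta/3$.

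A configuration model whose empirical degree law and mean degree converge also converges locally in probability to the associated size-biased branching tree (van der Hofstad, 2024, Theorem 4.1). This applies to the inner graph of $\mathcal C$. Total degrees can be carried along as labels, because they are independent given the inner degrees. Since $w_0\in[L,L^{1/\gamma}]$, only finitely many local properties occur. Hence w.h.p. at least $(\zeta-\delta/2)n$ members have the weakened property.

At most $B\Delta^{r+1}$ nodes have a light path of length at most $r$ to a bad node of $\mathcal C(w_0)$. Since $\Delta^{r+1}\le\exp(A\log^{5/2}w_0)$, Lemma 2 and Markov's inequality give the first claim. The second follows because the members are exchangeable given $\mathcal C$. ∎

**Lemma 4 (No false meeting).** *With high probability, the sets $U_x$ are pairwise disjoint, and any adjacent $u\in U_x$ and $u'\in U_{x'}$ with $x\ne x'$ are both members.*

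*Proof.* Condition on types in $\mathcal E$ with $d_{v_0}<w_0$. Constants here may depend on $L$.

After erasing loops, each node of $U_x$ is the end of a path that starts with $v_0,x$. This path has $O(1)$ nodes of degree at most $2\Delta$, followed by one node from each rung with $w_t>\Delta$. Call the latter nodes *high*.

Take two such paths with $x\ne x'$. If they meet again, their initial segments form a cycle through $v_0$. If they do not meet and their ends are adjacent, they form a cycle with that edge. In the second case, the cycle contains an outer edge unless all of its nodes are members.

Fix the length $\ell=O(\log\log n)$ of the cycle, its marks, and the rungs of its high nodes. There are $n^{o(1)}$ such patterns. Within any block, the sum of $d_v^2$ is $O(n)$ over nodes of degree at most $2\Delta$, and is $O(nw_t^{1-\gamma})$ over $W(w_t)$. If the cycle has $j\ge1$ outer edges, its blocks can be chosen in at most $K^{j-1}$ ways, because it returns to the target. By (5), the expected number of cycles with this pattern is at most
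$$\frac{A^\ell}{n}\,K^{-\mathbf 1\{j\ge1\}}\prod_{v\text{ high}}w_{t(v)}^{1-\gamma},$$
where $t(v)$ is the rung of $v$.

Equation (1) gives $\prod_{i\le t}w_i^{1-\gamma}\le w_t(\log n)^{4D}=w_tn^{o(1)}$. In the first case the meeting node is counted only once, so the total is at most $w_*^{1+\gamma}n^{-1+o(1)}=o(1)$. In the second case, cycles with an outer edge contribute at most $w_*^2n^{-1+o(1)}/K=o(1)$. ∎

**Lemma 5 (Votes).** *Condition on types in $\mathcal E$. Let $S\subset\mathcal C$ be independent of the matchings, and let $w,w'$ be listed windows. Each of the following holds with probability $1-O(n^{-2})$.*

*(a) If $w'\operatorname{vol}(S)=O(n^{1+\nu/2})$, then $\operatorname{Vote}(S',w')\subset\mathcal C$ for all $S'\subset S$.*

*(b) If $S\subset\mathcal C(w)$, $|S|\ge2h$, $w,w'\ge\log^2n$ and $n\log^2n\le|S|ww'\le n^{1+\nu/2}$, then $\operatorname{Vote}(S,w')=\mathcal C(w')$.*

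*(c) Every two nodes of $\mathcal C(w_*)$ are adjacent and have at most $n^{-a}|\mathcal C(w_*)|$ common neighbors in $W(w_*)\setminus\mathcal C$.*

*Proof.* (a) An accepted nonmember has $h$ outer edges to $S$. By (5), the expected number of such nodes in $W(w')$ is at most $N(Aw'\operatorname{vol}(S)/N)^h=O(n^{-2})$.

(b) Exposing the inner stubs of $v\in\mathcal C(w')$ takes at least $\lambda w'/4$ steps. Until $h$ nodes of $S\setminus\{v\}$ are hit, at least $|S|/2$ remain unhit. Each step then hits a new one with probability at least $c|S|w/n$. So $v$ is missed with probability at most $e^{-c\log^2n}$. Take a union bound and apply (a).

(c) By the same argument, a given pair $u,u'$ is nonadjacent with probability at most $e^{-cw_*^2/n}$. Except with probability $e^{-n^c}$, the node $u$ has at most $Aw_*^{1-\gamma}$ outer neighbors in $W(w_*)$. The number of outer stubs of $u'$ that hit the nonmembers among them is dominated by a binomial variable of mean
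$$Aw_*^{3-\gamma}/N\le An^{4a-\nu}|\mathcal C(w_*)|.$$
Since $\nu\ge10a$ and $n^{-a}|\mathcal C(w_*)|\ge cn^{2a}$, a Chernoff bound and a union bound finish the proof. ∎

### A.4 Proof of Theorem 1

We prove the theorem with success probability $\zeta-O(\delta)-o(1)$ and then rescale $\delta$.

*Cost of the climb.* Put $x_t=\log w_t$ on the main ladder. Then
$$x_t=\gamma x_{t+1}\Big(1+\frac{4\log x_{t+1}}{\gamma x_{t+1}}\Big).$$
The $x_t$ grow geometrically. For large $L$, the product of the correction factors is at most $2$, and $\prod_t(1-\varepsilon_t)\ge1/2$. Hence $\gamma^{-D}\le2x_D/x_0\le\log n$, which gives $\lambda^{-D}\le(\log n)^\kappa$.

One run of Algorithm 1, including queries at its output, costs at most
$$\sum_{t\le D}M_t\le2\sum_{t\le D}\lambda^{-(t+D)/2}=O((\log n)^\kappa).$$
Algorithm 2 makes $O(1)$ runs and $O(1)$ other queries.

*Success of the climb.* Fix the graph and start at a good node. A child of a particle on a good node of rung $t$ lands on a good node with probability at least $\lambda(1-\varepsilon_t)$, independently of the other children. The good particles therefore dominate independent percolation on the family tree of the particles.

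Put $q_t=\prod_{i<t}\lambda(1-\varepsilon_i)$, and let $H$ count the survivors of this percolation at depth $D$. Then $\mathbb EH=M_Dq_D$. We use the second moment method on trees (Lyons, 1992). Grouping pairs by their last common ancestor gives
$$\frac{\mathbb EH^2}{(\mathbb EH)^2}\le\sum_{t=0}^D\frac1{M_tq_t}\le2\sum_{t=0}^D\lambda^{\min(t,D-t)/2}\le\frac4{1-\sqrt\lambda}.$$
Each run thus returns a member with probability at least $(1-\sqrt\lambda)/4$. If the seed is anchored and $J$ is large, two different sets $U_x$ contain members with probability at least $1-\delta$. Lemmas 3, 4 and 5(c) now show that Step 3 of Algorithm 2 finds a pair with probability at least $\zeta-3\delta-o(1)$.

*Moving between windows.* By Lemma 4, w.h.p. any pair found consists of members. By Lemma 5(c), the set drawn in Step 4 of Algorithm 2 can then be coupled w.h.p. to a uniform $2h$-subset of $\mathcal C(w_*)$ that is independent of the matchings. Lemma 5(b) gives $Y=\mathcal C(w_*)$.

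Couple each later transfer in the same way to a subset drawn from the true window of members. Every transfer satisfies the hypotheses of Lemma 5(b), because $ww'\le n^{1+2a}$. The required subsets also exist. When $w>w_*$, they have size $2h$. When $w\le w_*$, the top $w'$ of the ladder is at least $w_*^\gamma\log^4w_*$, so $n\log^2n/(w_*w')=o(|\mathcal C(w_*)|)$. Hence all transfers are exact w.h.p.

For the descent, apply Lemma 5(a) with $S=\mathcal C(w_{t+1})$, using $w_t\operatorname{vol}(S)=O(n\log^4n)$. With high probability no nonmember is ever accepted. By induction, every good node is accepted.

After Step 3 of Algorithm 3, the set $Y$ is therefore a subset of $\mathcal C(w)$ that omits only bad nodes. It omits none if $w>w_*$.

*Small $k$.* Put $w''=L_1w^\gamma$. Lemma 5(a) gives $Z\subset\mathcal C$ w.h.p.

Expose the inner stubs of $v\in\mathcal C(w'')$. Since $|\mathcal C(w)|\asymp m\to\infty$, each exposure hits a new node of $\mathcal C(w)$ with probability at least $cw^{-\gamma}$ until $h$ have been hit. There are at least $\lambda w''/4$ exposures, except with probability $e^{-cw''}$. Choose $L_1$ large. By Markov's inequality, with probability at least $1-\delta-o(1)$, at most a quarter of $\mathcal C(w'')$ has fewer than $h$ neighbors in $\mathcal C(w)$.

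At most $2wB$ nodes are adjacent to $\mathcal C(w)\setminus Y$. For large $L$, Lemma 2 shows that this is at most $|\mathcal C(w'')|/4$ with probability at least $1-\delta-o(1)$. On these events,
$$|Z|\ge|\mathcal C(w'')|/2\ge cL_1^{-1-\gamma}\,n(m/n)^\gamma\ge k,$$
provided $L_2$ is large in terms of $L_1$.

The windows of a ladder decrease at least geometrically in size as one goes up. Steps 3 and 4 therefore use $O(m)=O(Q(k))$ queries. Every $k\le c_\delta n$ is small, for a suitable $c_\delta$.

*Other $k$.* Here $k\ge c_\delta n$ and $Q(k)\asymp n$. The descent and the search for light paths use $O(n\Delta^{2r+1})=O(n)$ queries. Every anchored member lies in $Z$. By Lemma 3, the requirement $|Z|\ge(\zeta-\delta)n$ adds at most $\delta+o(1)$ to the failure probability.

A nonmember of $Z$ lies on a light path of length at most $2r$ that joins two members and has $j\ge1$ outer edges. Its blocks can be chosen in at most $K^{j-1}$ ways. By (5), the expected number of such paths, given types in $\mathcal E$, is $O(n/K)$. So $|Z\setminus\mathcal C|=o(k)$ w.h.p. ∎

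### A.5 Proofs of Theorems 2(a) and 3

Node names are exchangeable and carry no information, so we ignore them.

*Proof of Theorem 3.* In the population tree, the crawler's view is independent of the marks and blocks. Given this view, a node at depth $t$ is a member with probability at most $\lambda^t+1/K$. Let $V_t$ be the number of nodes of depth less than $t$. The expected precision is at most
$$\mathbb E\min(1,V_t/k)+\lambda^t+1/K. \tag{6}$$
This vanishes on letting $k\to\infty$ and then $t\to\infty$. Lemma 1 now gives (b).

In case (a), the degree of each newly queried node other than the root is a fresh copy of $d^*$. By (3), $m$ queries expose at most $m^{1/\gamma}\log n$ stubs w.h.p., so Lemma 1 applies again. ∎

Theorem 2(a) needs more, because a crawler that sees degrees can leave the tree-like region in $O(\log\log n)$ queries. We show that it is unlikely to leave through the target.

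*Proof of Theorem 2(a).* Let the crawler make $m\le(\log n)^\kappa$ queries.

**Step 1: A ball around the seed.** Let $Z_t$ be the total degree at depth $t$ of the population tree. Set $z_0=b$ and $z_{t+1}=(2^tbz_t)^{1/\gamma}$. By (3), for a large constant $b$, we have $Z_t\le z_t$ for all $t$ with probability at least $1-\delta/4$. The recursion shows that $\gamma^t\log z_t$ is bounded.

Let $T=n^{\gamma/5}$, and let $R$ be the largest integer with $\sum_{t\le R}z_t\le T$. Then $\gamma^{-R}\ge c\log n$, with constants now depending on $\delta$. Hence
$$\lambda^R\le A(\log n)^{-\kappa}. \tag{7}$$

We concede the event that the ball of radius $R$ has total degree above $T$. This event depends only on the shape of the tree. By Lemma 1, we may draw the ball from the population tree and give all other nodes, the *rest*, independent types. The unused stubs are then matched as the crawler exposes them. Call the unused stubs of the ball *open*. They all belong to nodes of depth $R$.

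**Step 2: Removing returns to the ball.** Modify the matching rule as follows. An exposed open stub is paired with a uniform unused stub of the rest in its pool. An exposed stub of the rest is paired as if the open stubs did not exist.

This changes nothing in pools without open stubs. In any other pool, it changes one exposure by at most $AT/s$ in total variation, where $s$ is the number of unused stubs in the pool.

The ball meets at most $T$ blocks. With high probability, their degrees are at most $(Tn)^{1/(1+\gamma)}\log n$, all degrees are at most $N^{1/(1+\gamma)}\log n$, and all pools have at least half their mean size. The affected pools are then not appreciably depleted, and the total change is at most
$$AmT\log n\,\Big(\frac{(Tn)^{1/(1+\gamma)}}{n}+\frac{N^{1/(1+\gamma)}}{N}\Big)=o(1).$$
Under the modified rule, the answers depend on the marks and blocks in the ball only through the types of the queried nodes at depth $R$.

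**Step 3: Disclosing marks.** Give the crawler the shape of the ball and the types of the rest. Whenever it queries a node at depth $R$, read the marks from that node toward the root until an outer edge appears. If none appears, declare a *hit* and stop. Otherwise disclose that edge and all types below it. Until a hit, these disclosures suffice to generate the answers.

Every disclosed mark lies on or below a disclosed outer edge. So a path from the root either contains a disclosed outer edge or has no disclosed marks at all. Undisclosed marks remain independent with their original law. Each query therefore produces a hit with conditional probability at most $\lambda^R$.

Without a hit, the block of the root remains uniform and independent of the history. A node of the rest is then a member with conditional probability $1/K$. A node at depth $t$ in the ball is a member with conditional probability at most $\lambda^t+1/K$. By the argument for (6), the expected precision is at most
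$$\delta/4+m\lambda^R+o(1).$$
By (7), this is at most $\delta$ when $m\le c_\delta(\log n)^\kappa$. ∎

### A.6 Proof of Theorem 2(b)

If the first term of $Q(k)$ is the larger one, use part (a) with $\delta^2$ and Markov's inequality. It remains to treat $1\le m\le c_0n(k/n)^{1/\gamma}$ queries, for a small constant $c_0$.

We may assume that the crawler is deterministic and queries the seed. Let $X$ be the number of members in its sample. We show that most sampled members could be moved to another block without changing anything that the crawler has seen.

Choose a small $\eta>0$, then a large $A_0$, and then $c_0$. Put
$$\xi=m/n,\qquad \phi=A_0\xi^{\gamma/(1+\gamma)}.$$
Since $\xi\le c_0$, we can ensure $\phi\le\eta^3$.

**Step 1: A typical event.** Call a pool *quiet* if it meets three conditions.

- Its size is within a factor $1\pm\eta$ of its mean.
- The queried nodes of its block have total degree at most $\phi$ times that mean. For the outer pool, use all queried nodes.
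- No leftover stub has been exposed in it.

With $y=\xi^{-1/(1+\gamma)}$, any $m$ nodes of a block have total degree at most $my+\sum_v d_v\mathbf 1\{d_v>y\}$, where the sum runs over the block. By (2), this has mean $O(n\xi^{\gamma/(1+\gamma)})$. The same bound holds for the whole graph with $N$ in place of $n$. While the first two conditions hold, the probability of exposing a leftover stub is $O(\phi)$. For large $A_0$, each pool, including the target's, is therefore quiet with probability at least $1-\eta^2$.

Call a member *exceptional* if it is queried, has degree above $\eta/\phi$, or has at least two exposed edges to members. While the target pool and the outer pool meet the first two conditions, at most $A\phi n$ stubs of queried members are exposed. Each hits a given node $v$ with conditional probability at most $Ad_v/n$. Restricted to the event that both pools are quiet, the expected number of exceptional members is thus at most
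$$m+An\,\mathbb E\min\{1,(\phi d/\eta)^2\}\le A'n\xi^\gamma\le A'c_0^\gamma k,$$
where $A'$ does not depend on $c_0$.

Let $\mathcal G$ be the event that the target pool and the outer pool are quiet, at least $(1-2\eta)K$ other inner pools are quiet, and at most $\eta k$ members are exceptional. For small $c_0$, Markov's inequality gives $\mathbb P(\mathcal G^c)\le4\eta$.

**Step 2: Moving one member.** A *state* $\omega$ consists of all types and the outcomes of all exposures. Its probability is the product of the type probabilities and one factor for each pool. For a pool of size $s$ with $e$ exposed pairs and no exposed leftover, that factor is
$$F(s,e)=\prod_{i=0}^{e-1}(\tilde s-2i)^{-1},$$
where $\tilde s$ is the largest odd integer at most $s$. It is nonincreasing in $s$.

Take $\omega\in\mathcal G$, a sampled member $v$ that is not exceptional, and another block $\ell$ whose pool is quiet. Form $\omega'$ by moving $v$ to block $\ell$. If $v$ has an exposed inner edge, also mark both stubs of that edge outer; call this a move of the first kind. Otherwise the move is of the second kind. Degrees and exposed pairs are unchanged, so $\omega'$ is a valid state with the same sample and one fewer member in it.

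Let $s_1,s_\ell,s_o$ be the sizes in $\omega$ of the target pool, pool $\ell$ and the outer pool. Let $e_1,e_\ell,e_o$ be their numbers of exposed pairs. Pool $\ell$ gains at most $\eta/\phi$ stubs, so its contribution to $\mathbb P(\omega)/\mathbb P(\omega')$ is at most
$$\Big(1+\frac{\eta/\phi+1}{s_\ell-2e_\ell}\Big)^{e_\ell}=1+O(\eta).$$

In a move of the second kind, the target pool only loses unexposed stubs. Hence $\mathbb P(\omega)\le(1+O(\eta))\mathbb P(\omega')$.

In a move of the first kind, the target pool also loses one exposed pair, and contributes at most $1/(s_1-2e_1)$. The outer pool contributes $F(s_o,e_o)/F(s_o+2,e_o+1)\le s_o+2$. Including the two changed marks, we obtain
$$\frac{\mathbb P(\omega)}{\mathbb P(\omega')}\le(1+O(\eta))\Big(\frac\lambda{1-\lambda}\Big)^2\frac{s_o+2}{s_1-2e_1}\le(1+O(\eta))\,\frac{K\lambda}{1-\lambda}. \tag{8}$$

**Step 3: Counting moves.** A pair $(\omega',v)$ arises from at most one move of each kind. Indeed, for the first kind, the edge to restore is the only exposed edge between $v$ and the members.

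Average over the quiet blocks $\ell$, and then sum over $v$ and $\omega$. This gives
$$(j-\eta k)\,\mathbb P(X=j,\mathcal G)\le\Big(\frac\lambda{1-\lambda}+O(\eta)\Big)(k-j+1)\,\mathbb P(X=j-1).$$
For small $\eta$ and $j>(\lambda+\delta/2)k$, it follows that
$$\mathbb P(X=j,\mathcal G)\le(1-\delta/2)\,\mathbb P(X=j-1).$$

Choose an integer $j_0\in[(\lambda+\delta/2)k,(\lambda+\delta)k)$ with $\mathbb P(X=j_0)\le3/(\delta k)$. Summing over $j>j_0$ and rearranging yields
$$\mathbb P(X>j_0)\le\frac2\delta\Big(4\eta+\frac3{\delta k}\Big)\le\delta$$
for small $\eta$ and large $k$. ∎

### A.7 Proof of Proposition 1

We may take the estimator to be deterministic. Fix $\delta>0$ and a large integer $b$. Call a member $v$ *loose* if it belongs to a set $S\subset\mathcal C\setminus\{v_0\}$ with the following properties.

- The set has at most $b$ nodes, each of degree at most $b$.
- Its inner stubs form a spanning tree of $S$, together with at most one inner edge to $\mathcal C\setminus S$.
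- It has no outer edge to $\mathcal C\setminus S$.

If the root of the inner tree has at most one infinite branch, the root and its finite branches satisfy the second condition. The first condition then fails with probability at most $\delta$ for large $b$. The third fails with probability $o(1)$, and excluding the seed affects $O(1)$ members. By local convergence, the expected number of members that are not loose is at most $(\zeta+\delta+o(1))n$.

Now let a state contain the entire matching. For a loose member $v$, select $S$ by a fixed rule. Move $S$ to another block $\ell$, and mark its attaching edge outer if it has one. The observed graph is unchanged. The new state and $v$ determine the old state, because $S$ is now the inner component of $v$.

By (4), w.h.p. the target pool, the outer pool and $(1-o(1))K$ other pools have size $(1+o(1))$ times their means. Take $\ell$ among these. Each of the at most $b$ edges moved between the two inner pools changes the probability of the state by a factor $1+o(1)$. The attaching edge, if present, contributes as in (8). In either case,
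$$\mathbb P(\omega)\le(1+o(1))\,\frac{K\lambda}{1-\lambda}\,\mathbb P(\omega').$$

Average over $\ell$, and sum over states and loose members $v\in\widehat{\mathcal C}$. The expected number of loose members in $\widehat{\mathcal C}$ is at most
$$\Big(\frac\lambda{1-\lambda}+o(1)\Big)\,\mathbb E|\widehat{\mathcal C}\setminus\mathcal C|+o(n).$$
Adding the members that are not loose and letting $\delta\to0$ completes the proof. ∎

## References

Adamic, L. A., Lukose, R. M., Puniyani, A. R. and Huberman, B. A. (2001). Search in power-law networks. *Physical Review E* 64.

Amini, H. and Fountoulakis, N. (2014). Bootstrap percolation in power-law random graphs. *Journal of Statistical Physics* 155.

Andersen, R., Chung, F. and Lang, K. (2006). Local graph partitioning using PageRank vectors. *Proceedings of FOCS*.

Avrachenkov, K., Kadavankandy, A. and Litvak, N. (2018). Mean field analysis of personalized PageRank with implications for local graph clustering. arXiv:1806.07640.

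Banerjee, S., Deka, P. and Olvera-Cravioto, M. (2023). PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699.

Borgs, C., Brautbar, M., Chayes, J., Khanna, S. and Lucier, B. (2012). The power of local information in social networks. *Proceedings of WINE*.

Chen, F., Zhang, Y. and Rohe, K. (2020). Targeted sampling from massive block model graphs with personalized PageRank. *Journal of the Royal Statistical Society, Series B* 82. arXiv:1910.12937.

Chung, F. and Lu, L. (2002). The average distances in random graphs with given expected degrees. *Proceedings of the National Academy of Sciences* 99.

Davies, P. L. (1978). The simple branching process: a note on convergence when the mean is infinite. *Journal of Applied Probability* 15.

Gulikers, L., Lelarge, M. and Massoulié, L. (2018). An impossibility result for reconstruction in the degree-corrected stochastic block model. *Annals of Applied Probability* 28.

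Ha, W., Fountoulakis, K. and Mahoney, M. W. (2021). Statistical guarantees for local graph clustering. *Journal of Machine Learning Research* 22.

Hajek, B. and Sankagiri, S. (2019). Community recovery in a preferential attachment graph. *IEEE Transactions on Information Theory* 65.

van der Hofstad, R. (2024). *Random Graphs and Complex Networks, Volume 2*. Cambridge University Press.

Kamiński, B., Prałat, P. and Théberge, F. (2021). Artificial Benchmark for Community Detection (ABCD): fast random graph model with community structure. *Network Science* 9.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Physical Review E* 83.

Kloumann, I. M., Ugander, J. and Kleinberg, J. (2017). Block models and personalized PageRank. *Proceedings of the National Academy of Sciences* 114.

Lyons, R. (1992). Random walks, capacity and percolation on trees. *Annals of Probability* 20.

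Reittu, H. and Norros, I. (2004). On the power-law random graph model of massive data networks. *Performance Evaluation* 55.

*Sublinear time clustering: taming random walks in arbitrary noise* (2026). arXiv:2612.37239.

Wang, Y. and Wang, J. (2026). Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402.
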